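\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Sharp Momentum--Step-Size Trade-off for Continuous-Time Gradient
Tracking over Fixed Weight-Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doostmohammadian and Rabiee added a momentum rate $\beta$ to continuous-time
gradient tracking and proposed the step-size range
$\alpha\le\lambda(1-\beta)^2/\zeta$. This work determines the largest range
that is valid for networks of every size. Consider linear links, a fixed
weight-balanced digraph whose symmetrized Laplacian has algebraic connectivity
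at least $\lambda$, and $\zeta$-smooth, possibly non-convex local costs with a
strongly convex sum. (i) The threshold is exactly
$(\lambda/\zeta)\min\{\beta,\sqrt{1-\beta}\}$: below it every instance
converges exponentially, and above it a quadratic instance diverges. So no
step-size is safe without momentum, and the range is widest at
$\beta=(\sqrt5-1)/2$. For convex local costs the threshold is
$\beta\lambda/\zeta$. (ii) For $n\ge5$ nodes and condition number at least $4$,
we find the best guaranteed rate up to absolute constants. Momentum $\beta=1/2$
gains a factor of order $n$, but no fixed $\beta$ improves the dependence on
the condition number. We then relax the model. (iii) For smooth slope-bounded
links we find the exact threshold for local stability. (iv) Under switching
there is no size-independent range, however long the dwell time.
\end{abstract}

\begin{highlights}
\item Exact size-independent step-size threshold for momentum-based gradient
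tracking with smooth, locally non-convex costs, linear links and a fixed
weight-balanced digraph.
\item Upper and lower bounds of matching order on the acceleration that the
momentum term provides in this setting.
\item Divergence under arbitrarily slow switching, for every step-size and
momentum, on large enough networks.
\end{highlights}
\end{frontmatter}

\section{Introduction}\label{sec_intro}
In distributed learning and control, a group of agents minimizes a sum of
private costs by exchanging messages over a network. Gradient tracking (GT) is
a standard method for this task \cite{QuLi,DIGing}. It runs two consensus
loops, one on the states and one on estimates of the average gradient. In large
systems the links may be directed and the number of agents unknown. One would
therefore like to tune the method from a connectivity bound $\lambda$ and a
smoothness bound $\zeta$ alone. Doostmohammadian and Rabiee \cite{DR} proposed
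such a rule for their continuous-time \textbf{HBNP-GT} dynamics, which has a
step-size (GT rate) $\alpha$ and a momentum rate $\beta\in[0,1)$. Their
Theorem~1 asserts convergence for
\begin{align}\label{eq_old}
\alpha\le\lambda(1-\beta)^2/\zeta
\end{align}
with locally non-convex costs, sector-bound links and switching weight-balanced
(WB) digraphs. A rule of this type without momentum appears in \cite{Log}.
Under \eqref{eq_old}, momentum can only shrink the admissible range. We ask
what the best possible rule is and how much acceleration it allows.

The existing literature mostly gives sufficient conditions. The classical
analyses of discrete-time GT allow non-symmetric weights and use a step-size
quadratic in the spectral gap \cite{QuLi,DIGing}. Linear dependence is known
for symmetric weights with spectrum bounded away from $-1$ \cite{KLS}; see
\cite{ACS} for recent lower bounds with stochastic gradients. Continuous-time
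GT is exponentially stable for undirected graphs and strongly convex local
costs \cite{Carnevale}. On WB digraphs, complex Laplacian eigenvalues can
destabilize saddle-point dynamics \cite{GC}, and other flows converge for
suitable gains when the local costs are convex or strongly convex
\cite{GC,KCM}. A discrete heavy-ball version of GT is studied in \cite{XinKhan}.
Robust-control methods certify rates by semidefinite programming
\cite{LRP,SVL}, and time-varying weights can destabilize momentum-based
consensus \cite{Dvinskikh}. We are not aware of an earlier exact step-size
threshold for GT over WB digraphs with non-convex local costs.

The mechanism behind our results is a resonance. For $\beta=0$ the two
consensus loops have the same poles. On a directed network these poles can be
lightly damped, and each loop excites the other at its own frequency. The
momentum term makes one loop faster by the factor $1/(1-\beta)$, which removes
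the resonance. Large momentum exposes a second, slow instability, which is
caused by local non-convexity. We prove that these two are the only
obstructions. The main contributions are as follows. Throughout, the local
costs are $\zeta$-smooth, their average is $\mu$-strongly convex, and $\lambda$
is a lower bound on the algebraic connectivity of the symmetrized Laplacian.
\begin{enumerate}[(i)]
\item For fixed WB digraphs and linear links, the exact size-independent
threshold is $(\lambda/\zeta)\min\{\beta,\sqrt{1-\beta}\}$. It is
$\beta\lambda/\zeta$ for convex local costs (Theorem~\ref{thm_main}).
Convergence below the threshold is global and covers non-quadratic costs. In
particular, \eqref{eq_old} is not sufficient when $\beta<(3-\sqrt5)/2$.
\item In the same setting, for $n\ge5$ nodes and $Q=\zeta/\mu\ge4$, the best
guaranteed exponential rate with possibly non-convex local costs is of order
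\[
\lambda\min\Big\{1,\frac{\beta+1/n}{Q\sqrt{1-\beta}}\Big\}
\]
(Theorem~\ref{thm_rate}). The proof also gives a discrete-time GT iteration
whose step-size is linear in the singular-value gap of any fixed doubly
stochastic matrix, symmetric or not (Corollary~\ref{cor_disc}).
\item For fixed WB digraphs, $C^2$ costs and odd $C^1$ links with slopes in
$[\underline\kappa,\overline\kappa]$, we find the exact size-independent
threshold for \emph{local} stability. It is positive if and only if
$\beta>1-\underline\kappa/\overline\kappa$ (Theorem~\ref{thm_link}).
\item For every $\alpha$, $\beta$ and dwell time, switching between two large
enough WB digraphs can cause divergence, even with linear links and strongly
convex quadratic local costs (Theorem~\ref{thm_switch}).
\end{enumerate}
The proof of (i) uses classical tools: von Neumann's inequality \cite{vN},
multipliers of Popov and Zames--Falb type \cite{ZF}, and the continuation
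argument of Megretski and Rantzer \cite{MR}. The new ingredient is one explicit
multiplier that is tight against both instabilities.

Section~\ref{sec_prob} fixes the model. Section~\ref{sec_main} contains the
results and their proofs, Section~\ref{sec_ex} gives numerical examples, and
Section~\ref{sec_con} concludes.

\textit{Notations:} See Table~\ref{tab_not}. An $n\times n$ matrix acts on a
stacked vector in $\mathbb R^{nm}$ one coordinate at a time. We write $|\cdot|$
for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or
the $L^2$ norm of a signal.

\begin{table}[h]
\centering
\caption{Main symbols}\label{tab_not}
\begin{tabular}{cl}
\hline\hline
\textbf{Symbol}&\textbf{Description}\\\hline
$n$, $m$ & number of nodes, dimension of the decision variable\\
$L$, $J$ & Laplacian, averaging matrix $\frac1n\mb1\mb1^\top$\\
$\mb x_\parallel$, $\mb x_\perp$ & $J\mb x$ and $(I-J)\mb x$\\
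$f(\mb x)$ & $\sum_if_i(\mb x_i)$\\
$a$, $\eta$, $\chi$ & $1/(1-\beta)$, $a\alpha$ and $\eta\zeta/\lambda$\\
$T_n$ & $\cot(\pi/n)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Terminology and Problem Statement}\label{sec_prob}
The agents seek the minimizer $\mb x^\star\in\mathbb R^m$ of
$F=\frac1n\sum_{i=1}^nf_i$.

\begin{ass}\label{ass_cost}
Each $\nabla f_i$ is $\zeta$-Lipschitz, and $F$ is $\mu$-strongly convex for
some $\mu>0$. The $f_i$ need not be convex.
\end{ass}

The network has weights $w_{ij}\ge0$ and Laplacian
$(Lv)_i=\sum_jw_{ij}(v_i-v_j)$.

\begin{ass}\label{ass_net}
The network is WB, that is, $L^\top\mb1=0$. The second smallest eigenvalue of
$(L+L^\top)/2$ is at least $\lambda>0$.
\end{ass}
This eigenvalue is the algebraic connectivity of the mirror graph \cite{OM}.
The assumption gives $\re v^*Lv\ge\lambda|v|^2$ for all complex $v\perp\mb1$.

\begin{ass}\label{ass_link}
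The link map $g$ acts entrywise, is odd and $C^1$, and satisfies
$0<\underline\kappa\le g'\le\overline\kappa$.
\end{ass}
We call the links \emph{linear} when $g$ is the identity. The
\textbf{HBNP-GT} dynamics of \cite{DR} is
\begin{align}\label{eq_dyn}
(1-\beta)\dot{\mb x}=-Lg(\mb x)-\alpha\mb z,\qquad
\dot{\mb z}=-Lg(\mb z)+\tfrac{d}{dt}\nabla f(\mb x),
\end{align}
with $\alpha>0$ and $0\le\beta<1$. In the variables $\mb x$ and
$\mb y=\mb z-\nabla f(\mb x)$ it is a globally Lipschitz differential equation
that conserves $\sum_i\mb y_i$. We consider only solutions that satisfy the
tracking identity
\begin{align}\label{eq_track}
\textstyle\sum_i\mb z_i=\sum_i\nabla f_i(\mb x_i).
\end{align}
The usual initialization $\mb z(0)=\nabla f(\mb x(0))$ ensures
\eqref{eq_track}. Conversely, any state satisfying \eqref{eq_track} has this
form after linear terms with zero sum are added to the $f_i$. Such terms change
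neither $F$ nor \eqref{eq_dyn}.

An instance is \emph{globally exponentially stable} (GES) if
$d(t)=|\mb x(t)-\mb1\otimes\mb x^\star|+|\mb z(t)|$ satisfies
$d(t)\le Ce^{-rt}d(0)$ along all solutions. Here $C,r>0$ may depend on the
instance. An instance \emph{diverges} if it has an unbounded solution. The
problem is to find the pairs $(\alpha,\beta)$ that work for all instances with
given $\lambda$ and $\zeta$, whatever $n$, $m$ and $\mu$ are.

\begin{rem}
In the proof and discussion of Theorem~1 of \cite{DR}, the role of $\lambda$ is
played by the least real part of a nonzero eigenvalue of $L$, and the Hessians
are bounded only from above. Our positive results therefore use stronger
hypotheses. All our unstable examples have quadratic costs and normal
Laplacians, for which the two notions of connectivity agree. They satisfy
Assumptions~1--3 of \cite{DR}.
\end{rem}

\section{Admissible Parameters and Convergence Results}\label{sec_main}
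To treat linear and linearized links together, we study
\begin{align}\label{eq_gen}
\dot{\mb x}=-(L\otimes P)\mb x-\eta\mb z,\qquad
\dot{\mb z}=-qL\mb z+\tfrac{d}{dt}\nabla f(\mb x),
\end{align}
with gains $P=\operatorname{diag}(p_1,\dots,p_m)\succ0$ and $q>0$. Linear links
correspond to $P=aI$ and $q=1$. The first lemma exhibits the two instabilities.

\begin{lem}\label{lem_bad}
Let $P=pI$ and $\chi=\eta\zeta/\lambda$.
\begin{enumerate}[(a)]
\item On the directed $n$-cycle with connectivity $\lambda$ and with
$f_i(x)=\zeta x^2/2$, system \eqref{eq_gen} has an exponentially growing
solution if
\begin{align}\label{eq_cycle}
T_n^2\big(\chi^2-(p-q)^2\big)>(p+q+\chi)^2 .
\end{align}
This holds for large $n$ whenever $\chi>|p-q|$.
\item For $n\ge2$, $L=\lambda(I-J)$ and $Q=\zeta/\mu\ge1$, there are quadratic
costs on $\mathbb R^2$ satisfying Assumption~\ref{ass_cost} for which
\eqref{eq_gen} has an exponentially growing solution if
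\begin{align}\label{eq_complete}
\chi^2(1-2/Q)>pq+(p+q)\chi/Q .
\end{align}
This holds for large $Q$ whenever $\chi>\sqrt{pq}$.
\end{enumerate}
In both cases $\mb x$ itself is unbounded.
\end{lem}
\begin{proof}
(a) Give each link the weight $\lambda/(1-\cos(2\pi/n))$. Then $L$ has the
eigenvalue $\ell=\lambda(1+\ii T_n)$. The eigenvector has zero sum, so
\eqref{eq_track} holds on this mode. Its characteristic polynomial is
\begin{align}\label{eq_char}
(s+p\ell)(s+q\ell)+\eta\zeta s .
\end{align}
If $s^2+(b_1+\ii b_2)s+c_1+\ii c_2$ has roots $r_j+\ii y_j$, then Vieta's
formulas give
\[
b_1^2c_1+b_1b_2c_2-c_2^2=r_1r_2\big((r_1+r_2)^2+(y_1-y_2)^2\big).
\]
In units where $\lambda=1$ we have $b_1=p+q+\chi$, $b_2=(p+q)T_n$,
$c_1=pq(1-T_n^2)$ and $c_2=2pqT_n$. The left side is then
$pq\,[b_1^2-T_n^2(\chi^2-(p-q)^2)]$. So \eqref{eq_cycle} implies $r_1r_2<0$.

(b) Let $f_i$ have Hessian $\mu I+(\zeta-\mu)S_i$ and no linear term, where
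\[
S_i=\begin{pmatrix}\cos\vartheta_i&\sin\vartheta_i\\
\sin\vartheta_i&-\cos\vartheta_i\end{pmatrix},\qquad\vartheta_i=2\pi i/n .
\]
Since $S_i^2=I$ and $\sum_iS_i=0$, Assumption~\ref{ass_cost} holds. The states
$\mb x_i=v+S_iw$, $\mb z_i=v'+S_iw'$ form an invariant subspace, on which
\eqref{eq_track} reads $v'=\mu v+(\zeta-\mu)w$. A mode $e^{st}$ satisfies
\[
sv=-\eta v',\quad(s+p\lambda)w=-\eta w',\quad
(s+q\lambda)w'=s\big((\zeta-\mu)v+\mu w\big).
\]
The characteristic polynomial is
\[
(s+\eta\mu)\big[(s+p\lambda)(s+q\lambda)+\eta\mu s\big]-\eta^2(\zeta-\mu)^2s .
\]
Its coefficient of $s$ is $\lambda^2[pq+(p+q)\chi/Q-\chi^2(1-2/Q)]$. A monic
real polynomial with a negative coefficient has a root in the open right
half-plane.

Finally, an eigenvector of \eqref{eq_gen} cannot have $\mb x=0$, because this
forces $\mb z=0$.
\end{proof}

For the converse we recall the half-plane form of von Neumann's inequality.

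\begin{lem}\label{lem_vn}\cite{vN}
Let a matrix $A$ satisfy $\re v^*Av\ge|v|^2$ for all $v$. If $\varphi$ is
rational and bounded on $\{\re\ell\ge1\}$, then
$\|\varphi(A)\|\le\sup_{\re\ell\ge1}|\varphi(\ell)|$.
\end{lem}

The next two lemmas give opposite inequalities for the network and for the
costs. Both use the multiplier
\[
\rho(\omega)=\frac{4-2\omega^2}{4+\omega^2},\qquad\omega\in\mathbb R,
\]
which satisfies
\begin{align}\label{eq_rho}
0<2+\rho\le3,\qquad1-\rho=(2+\rho)\,\omega^2/4\le\omega^2 .
\end{align}

\begin{lem}\label{lem_net}
Let Assumption~\ref{ass_net} hold with $\lambda=1$, and let $p,q>0$. On
$\mb1^\perp$ define $K=[(\ii\omega+pL)(\ii\omega+qL)]^{-1}$ for $\omega\ne0$.
Then $|p-q|\,\|\omega K\|\le1$. If moreover $1\le c\le\min\{(p-q)^2,pq\}$, then
\begin{align}\label{eq_netineq}
\omega^2|Kv|^2+\rho\re v^*Kv\le|v|^2/c\qquad\text{for all }v\perp\mb1 .
\end{align}
\end{lem}
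\begin{proof}
Take $\ell=\sigma+\ii y$ with $\sigma\ge1$, and put
$\Pi=(\ii\omega+p\ell)(\ii\omega+q\ell)$. Define
\[
M=pq\sigma^2,\quad D=(p-q)^2\sigma^2,\quad
\nu=-\frac{(\omega+py)(\omega+qy)}{M},\quad
\epsilon=\frac{D\omega^2}{4M^2}.
\]
Maximizing over $y$ gives $\nu\le\epsilon$. We have $\re\Pi=M(1+\nu)$ and
\[
(\ii\omega+p\ell)\overline{(\ii\omega+q\ell)}=M(1-\nu)+\ii(q-p)\sigma\omega .
\]
Hence
\begin{align}\label{eq_Pi}
|\Pi|^2=M^2(1-\nu)^2+D\omega^2\ge(p-q)^2\omega^2 ,
\end{align}
and Lemma~\ref{lem_vn} gives the first claim.

Now put $\epsilon_0=c\omega^2/(4M^2)$. Since $1\le c\le\min\{D,M\}$, we have
$\epsilon_0\le\min\{\epsilon,\omega^2/4\}$. Consider
\[
\frac{|\Pi|^2-c\omega^2-c\rho\re\Pi}{M^2}
=(1-\nu)^2+4(\epsilon-\epsilon_0)-\frac cM\,\rho(1+\nu).
\]
This is nonnegative if $\rho(1+\nu)\le0$. Otherwise, replacing $c/M$ by $1$ can
only decrease it. By \eqref{eq_rho} the result is
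\[
\nu^2+(2+\rho)\Big(\frac{\omega^2}4-\nu\Big)+4(\epsilon-\epsilon_0)
\ge(2+\rho)(\epsilon_0-\epsilon)+4(\epsilon-\epsilon_0)\ge0 .
\]
In both cases, dividing by $c|\Pi|^2/M^2$ and completing the square gives
\[
\Big|\frac\omega\Pi+\frac\rho{2\omega}\Big|^2\le\frac1c+\frac{\rho^2}{4\omega^2}
\qquad(\re\ell\ge1).
\]
By Lemma~\ref{lem_vn}, the same bound holds for
$\|\omega K+\frac{\rho}{2\omega}I\|^2$. Expanding the square gives
\eqref{eq_netineq}.
\end{proof}

\begin{lem}\label{lem_cost}
Let $\nabla f$ be $1$-Lipschitz with $\nabla f(0)=0$, and let
$\mb x\in H^1(\mathbb R)$. Put $\mb u=\nabla f(\mb x)$ and
$\mb v=\dot{\mb u}$. Let $X,U,V$ be the unitary Fourier transforms of
$\mb x,\mb u,\mb v$, and set
\[
\Sigma(X,V)=\omega^2|X|^2-|V|^2-\rho\re X^*V .
\]
Then
\begin{align}\label{eq_iqc}
\int_{\mathbb R}\frac{4+\omega^2}{1+\omega^2}\,\Sigma(X,V)\,d\omega\ge0 .
\end{align}
\end{lem}
\begin{proof}
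Assume $f(0)=0$. The integrand equals
\[
\big(\omega^2|X|^2-|V|^2\big)+2\re X^*V
+3\,\frac{\omega^2|X|^2-|V|^2-2\re X^*V}{1+\omega^2}.
\]
The first term has a nonnegative integral, because $|\mb v|\le|\dot{\mb x}|$
almost everywhere. The second has integral
$2\int\mb x^\top\dot{\mb u}\,dt=-2\int\frac d{dt}f(\mb x)\,dt=0$.

For the third term, note that $h=f+|\cdot|^2/2$ is convex with a $2$-Lipschitz
gradient. By \cite[Theorem~2.1.5]{Nesterov},
\[
h(\mb x')\ge h(\mb x)+\nabla h(\mb x)^\top(\mb x'-\mb x)
+\tfrac14|\nabla h(\mb x')-\nabla h(\mb x)|^2 .
\]
Apply this at $\mb x(t)$ and $\mb x'=\mb x(t-\tau)$, and integrate over $t$.
The values of $h$ cancel. Write $\mb b=\mb x+\mb u$ and $\mb d=\mb x-\mb u$,
with primes for delayed signals. Using
$\int|\mb b'-\mb b|^2=2\int\mb b^\top(\mb b-\mb b')$, we get
\[
\int\mb b(t)^\top\big(\mb d(t)-\mb d(t-\tau)\big)\,dt\ge0 .
\]
Average over $\tau>0$ with weight $e^{-\tau}$. By Parseval's identity,
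\[
\int\re\Big[\frac{\omega^2+\ii\omega}{1+\omega^2}(X+U)^*(X-U)\Big]d\omega\ge0 .
\]
Since $V=\ii\omega U$, this integrand is the fraction in the third term.
\end{proof}

These lemmas show that Lemma~\ref{lem_bad} lists all the obstructions.

\begin{prop}\label{prop_ges}
Let Assumptions~\ref{ass_cost} and \ref{ass_net} hold, with a fixed network.
System \eqref{eq_gen} is GES if $\chi<\min\{|p_k-q|,\sqrt{p_kq}\}$ for all $k$.
If every $f_i$ is convex, it suffices that $\chi<|p_k-q|$ for all $k$.
\end{prop}
\begin{proof}
Step~I normalizes the system. Step~II bounds the energy of any solution that
decays. Step~III uses this bound to show that all solutions decay.

\textbf{Step I:} Translate so that $\mb x^\star=0$, and subtract
$\nabla f_i(0)^\top\mb x_i$ from $f_i$. Divide $f$ and $\mb z$ by $\zeta$,
multiply time by $\eta\zeta$, and replace $L,P,q$ by
$L/\lambda,P/\chi,q/\chi$. We may then assume $\nabla f(0)=0$,
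$\lambda=\zeta=\eta=1$ and $\mu\le1$. The hypothesis becomes
\[
c:=\min_k\min\{(p_k-q)^2,p_kq\}>1 ,
\]
or $\min_k|p_k-q|>1$ in the convex case. Below, $C$ denotes constants that
depend only on $L,P,q,\mu$.

\textbf{Step II:} Suppose that a solution decays exponentially, and let
$d_0=|\mb x(0)|+|\mb z(0)|$. We claim that
\begin{align}\label{eq_energy}
\|\mb x\|+\|\mb z\|\le Cd_0 .
\end{align}
Extend the solution to $t<0$ by $(\mb x,\mb z)(t)=e^t(\mb x,\mb z)(0)$, and
define $\mb u,\mb v$ on $\mathbb R$ as in Lemma~\ref{lem_cost}. For $t\ge0$,
identity \eqref{eq_track} gives
$\dot{\mb x}_\parallel=-\mb z_\parallel=-\mb u_\parallel$, and the assumptions
give
\begin{gather*}
\tfrac d{dt}|\mb z_\perp|\le-q|\mb z_\perp|+|\mb v_\perp|,\qquad
\tfrac d{dt}|\mb x_\perp|\le-\min_kp_k\,|\mb x_\perp|+|\mb z_\perp|,\\
\tfrac d{dt}|\mb x_\parallel|\le-\mu|\mb x_\parallel|+|\mb x_\perp| .
\end{gather*}
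Together with $|\mb u|\le|\mb x|$, these imply
\begin{align}\label{eq_reduce}
\|\mb x\|+\|\mb z\|+\|\mb u\|\le C(\|\mb v_\perp\|+d_0).
\end{align}
It remains to bound $\|\mb v_\perp\|$. For $t<0$, the differential equations
for $\mb x_\perp$, $\mb z_\perp$ and $\mb x_\parallel$ hold up to errors of
size $Cd_0e^t$. On $\mb1^\perp$, the resolvents of $p_kL$ and $qL$ on the
imaginary axis have norm at most $C/(1+|\omega|)$. Therefore
\begin{gather*}
X_\perp=-KV_\perp+E_1,\qquad\ii\omega X_\parallel=-U_\parallel+E_2,\\
\|(1+|\omega|)E_1\|+\|E_2\|\le Cd_0 .
\end{gather*}
Here $K$ acts on coordinate $k$ as in Lemma~\ref{lem_net} with $p=p_k$.

The form $\Sigma$ is the sum of its consensus and disagreement parts. By
$V_\parallel=\ii\omega U_\parallel$ and \eqref{eq_rho},
\begin{align*}
\Sigma(X_\parallel,V_\parallel)
&=(1-\rho-\omega^2)|U_\parallel|^2-(2-\rho)\re E_2^*U_\parallel+|E_2|^2\\
&\le4|E_2||U_\parallel|+|E_2|^2 .
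\end{align*}
By Lemma~\ref{lem_net},
\[
\Sigma(X_\perp,V_\perp)\le-(1-1/c)|V_\perp|^2
+2(1+|\omega|)|E_1||V_\perp|+\omega^2|E_1|^2 .
\]
The weight in \eqref{eq_iqc} lies in $[1,4]$. Hence \eqref{eq_iqc},
\eqref{eq_reduce} and the Cauchy--Schwarz inequality give
\[
(1-1/c)\|\mb v_\perp\|^2\le Cd_0(\|\mb v_\perp\|+d_0).
\]
So $\|\mb v_\perp\|\le Cd_0$, and \eqref{eq_energy} follows.

In the convex case we use co-coercivity in place of Lemma~\ref{lem_cost}. It
gives $|\mb v|^2\le\mb v^\top\dot{\mb x}$ almost everywhere, and thus
$\int(\re[V^*\ii\omega X]-|V|^2)\,d\omega\ge0$. The consensus part of this
integrand is at most $|E_2|^2/4$, because $\re V_\parallel^*U_\parallel=0$. The
disagreement part is at most
\[
-\big(1-1/\min_k|p_k-q|\big)|V_\perp|^2+|\omega E_1||V_\perp| .
\]
Again $\|\mb v_\perp\|\le Cd_0$.

\textbf{Step III:} For $\theta\in[0,1]$ let
$f_i^\theta=\theta f_i+(1-\theta)\mu|\cdot|^2/2$. These costs satisfy the same
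hypotheses, so \eqref{eq_energy} holds for them with one constant. Use the
state $\xi=(\mb x,\mb z-\nabla f^\theta(\mb x))$, which ranges over a fixed
linear space. For some $\Lambda$, the vector fields vanish at $0$, are
$\Lambda$-Lipschitz, and differ by at most $\Lambda|\theta-\theta'||\xi|$.

At $\theta=0$ the system is linear. Its eigenvalues are $-\mu$ and the roots of
$(s+p_k\ell)(s+q\ell)+hs$ with $h=\mu$, where $\ell$ runs over the nonzero
eigenvalues of $L$. For $h=0$ these roots lie in the open left half-plane. By
\eqref{eq_Pi}, none reaches the imaginary axis for $0\le h\le1$. So the system
is GES at $\theta=0$.

Suppose that it is GES at $\theta$. By Step~II,
$\int_0^\infty|\xi|^2dt\le C_0|\xi(0)|^2$ with $C_0$ independent of $\theta$.
Every solution therefore satisfies $|\xi(t)|\le|\xi(0)|/4$ at some time
$t\le T:=16C_0$. By Gr\"onwall's inequality, changing $\theta$ to $\theta'$
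moves the solution on $[0,T]$ by at most
$|\theta-\theta'|\Lambda Te^{\Lambda T}|\xi(0)|$. Let
$|\theta-\theta'|\le(4\Lambda Te^{\Lambda T})^{-1}$. Then every solution for
$\theta'$ halves its norm within time $T$, and grows by at most $e^{\Lambda T}$
in between. So the system is GES at $\theta'$. Finitely many such steps reach
$\theta=1$.
\end{proof}

\begin{theorem}\label{thm_main}
Consider \eqref{eq_dyn} with linear links and a fixed network, under
Assumptions~\ref{ass_cost} and \ref{ass_net}. Let
\begin{align}\label{eq_new}
\overline\alpha(\beta)=\frac\lambda\zeta\min\big\{\beta,\sqrt{1-\beta}\big\}.
\end{align}
If $\alpha<\overline\alpha(\beta)$, every instance is GES. If
$\alpha>\overline\alpha(\beta)$, some quadratic instance diverges. Among
instances with convex local costs, both statements hold with
$\beta\lambda/\zeta$ in place of $\overline\alpha(\beta)$.
\end{theorem}
\begin{proof}
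Apply Proposition~\ref{prop_ges} and Lemma~\ref{lem_bad} with $p=a$ and $q=1$.
Here $\chi=a\alpha\zeta/\lambda$, $|p-q|=a\beta$ and
$\sqrt{pq}=a\sqrt{1-\beta}$. The costs in Lemma~\ref{lem_bad}(a) are convex.
\end{proof}

The two branches of \eqref{eq_new} meet where $\beta^2=1-\beta$. So the
admissible range is widest at $\beta=(\sqrt5-1)/2$. We make no claim about the
boundary $\alpha=\overline\alpha(\beta)$.

\begin{rem}
An upper Hessian bound alone admits no size-independent rule. Take
$L=\lambda(I-J)$ and scalar Hessians $-(n-2)\zeta,\zeta,\dots,\zeta$, whose sum
is positive. The states in which nodes $2,\dots,n$ agree form an invariant
subspace. On it the system matrix has trace $\eta(n-3)\zeta-(a+1)\lambda$,
which is positive for large $n$. A growing mode satisfies \eqref{eq_track}
because $\sum_i\mb y_i$ is conserved.
\end{rem}

Next, we determine how much acceleration the momentum term can provide. Fix
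$n,\beta,\lambda,\zeta,\mu$, and consider all $n$-node instances under
Assumptions~\ref{ass_cost} and \ref{ass_net}, with a fixed network, linear
links and any $m$. Let $r^\star$ be the supremum of those $r$ for which a single
$\alpha$ gives $|\mb x(t)-\mb1\otimes\mb x^\star|=O(e^{-rt})$ for every
solution of every such instance.

\begin{theorem}\label{thm_rate}
For $n\ge5$, $Q=\zeta/\mu\ge4$ and $0\le\beta<1$, with absolute implied
constants,
\[
r^\star=\Theta\Big(\lambda\min\Big\{1,\frac{\beta+1/n}{Q\sqrt{1-\beta}}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
\textbf{Step I (no step-size does better):} Suppose that $\alpha$ guarantees a
rate $r>0$. For $f_i=\mu x^2/2$ and $L=\lambda(I-J)$, the system has the
eigenvalue $-\eta\mu$. It also has an eigenvalue in $(-\lambda,0)$, because
$(s+a\lambda)(s+\lambda)+\eta\mu s$ changes sign there. So
$r\le\lambda\min\{1,\chi/Q\}$.

Condition \eqref{eq_cycle} must fail for $p=a$, $q=1$. If $e=\chi-(a-1)$ is
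positive, then $e^2\le\chi^2-(a-1)^2$, and so $T_ne\le2a+e$. Thus
$\chi\le a-1+2a/(T_n-1)$. For $\beta\le1/2$ this is $O(\beta+1/n)$, as
required.

For $\beta>1/2$ we must show $r=O(\lambda\min\{1,\sqrt a/Q\})$, and we may
assume $\sqrt a\le Q$. Condition \eqref{eq_complete} must fail too. This gives
$\chi^2/2\le a+2\sqrt a\chi$, so $\chi\le5\sqrt a$.

\textbf{Step II (gain bounds):} Let $b=\max\{\beta,\sin(\pi/n)\}$, and choose
\[
\alpha=\frac{\lambda b\sqrt{1-\beta}}{4\zeta},\qquad
r=\min\Big\{\frac{\eta\mu}2,\frac\lambda4\Big\}.
\]
This $r$ has the claimed order. On $\mb1^\perp$ let
$K(s)=[(s+aL)(s+L)]^{-1}$, whose poles have real part at most $-\lambda$. For
$s=-r+\ii\omega$ we have
\[
\|(s+L)^{-1}\|\le\frac4{3\lambda},\qquad
\|(s+aL)^{-1}\|\le\frac4{3a\lambda},\qquad
\|K\|\le\frac{16}{9a\lambda^2}.
\]
The identity
\begin{align}\label{eq_partial}
(a-1)\,sK=a(s+aL)^{-1}-(s+L)^{-1}
\end{align}
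gives $\beta\|sK\|\le8/(3a\lambda)$.

A WB Laplacian is a nonnegative combination of Laplacians of directed cycles of
length at most $n$. These are normal, with spectrum in the sector
$|\arg\ell|\le\pi/2-\pi/n$. The numerical range of $L$ therefore lies in this
sector, and $|\omega|\,\|(\ii\omega+L)^{-1}\|\le1/\sin(\pi/n)$. From
$(s+L)^{-1}=(\ii\omega+L)^{-1}(I+r(s+L)^{-1})$ and $|s|\le|\omega|+r$ we get
$\|s(s+L)^{-1}\|\le5/(3\sin(\pi/n))$. Combining the two estimates gives
$\|sK\|\le8/(3ab\lambda)$. Hence
\begin{align}\label{eq_gains}
\eta\zeta\|sK\|\le\tfrac23,\qquad\eta^2\zeta^2\|K\|\le\tfrac19 .
\end{align}

\textbf{Step III (convergence):} We use a small-gain argument with exponential
weights, as in \cite{DIGing}. Write $\|w\|_T^2=\int_0^Te^{2rt}|w|^2dt$, and let
$C$ denote constants independent of $T$. Put
\[
\mb d=\nabla f(\mb x)-\nabla f(\mb x_\parallel),\quad
\mb h=J\nabla f(\mb x_\parallel),\quad
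\Phi=f(\mb x_\parallel)-nF(\mb x^\star).
\]
Then $|\mb d|\le\zeta|\mb x_\perp|$, $|\mb h|^2\ge2\mu\Phi$ and
$\dot{\mb x}_\parallel=-\eta(\mb h+\mb d_\parallel)$. Therefore
\begin{align}\label{eq_descent}
\dot\Phi=\frac\eta2\big(|\mb d_\parallel|^2-|\mb h|^2\big)
-\frac{|\dot{\mb x}_\parallel|^2}{2\eta}
\le-\eta\mu\Phi+\frac{\eta\zeta^2}2|\mb x_\perp|^2
-\frac{|\dot{\mb x}_\parallel|^2}{2\eta}.
\end{align}
Since $2r\le\eta\mu$, integration gives
$\|\dot{\mb x}_\parallel\|_T\le\eta\zeta\|\mb x_\perp\|_T+C$.

The signal $\mb x_\perp$ is the sum of three terms: the response of $-\eta sK$
to $\mb d_\perp$, the response of $-\eta K$ to
$(\frac d{dt}\nabla f(\mb x_\parallel))_\perp$, and a free response that is
$O(e^{-\lambda t/2})$. By causality, Parseval's identity and \eqref{eq_gains},
\[
\|\mb x_\perp\|_T\le\big(\tfrac23+\tfrac19\big)\|\mb x_\perp\|_T+C .
\]
So $\|\mb x_\perp\|_T$ is bounded in $T$. Then \eqref{eq_descent} gives
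$\Phi=O(e^{-2rt})$, which controls $\mb x_\parallel$ by strong convexity. Both
filters are strictly proper, so the Cauchy--Schwarz inequality gives
$|\mb x_\perp(t)|=O(e^{-rt})$.
\end{proof}

\begin{rem}
Raising $\beta$ from $0$ to $1/2$ only doubles one consensus gain. Yet it
raises the guaranteed rate from $\Theta(\lambda/(nQ))$ to $\Theta(\lambda/Q)$.
On the other hand, a rate of order $\lambda/\sqrt Q$ requires $1-\beta=O(1/Q)$,
that is, a consensus gain of order at least $Q$.
\end{rem}

The same effect appears in discrete time. The next iteration is the Euler
scheme of \eqref{eq_dyn} for $\beta=1/2$. Its step-size is linear in the gap
$\delta$, whereas those in \cite{QuLi,DIGing} are quadratic in it.

\begin{cor}\label{cor_disc}
Let Assumption~\ref{ass_cost} hold. Let $W$ be doubly stochastic, not
necessarily symmetric, with $\|W-J\|\le1-\delta<1$. For
$\eta=\delta/(10\zeta)$ and $\mb z^0=\nabla f(\mb x^0)$, the iteration
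\[
\mb x^{k+1}=W\mb x^k-\eta\mb z^k,\qquad
\mb z^{k+1}=\tfrac{I+W}2\mb z^k+\nabla f(\mb x^{k+1})-\nabla f(\mb x^k)
\]
satisfies
$|\mb x^k-\mb1\otimes\mb x^\star|^2=O\big((1-\frac{\delta}{10Q})^k\big)$.
\end{cor}
\begin{proof}
Repeat Step~III with $a=2$ and $L=(I-W)/2$. Now $s$ is the forward difference,
and the weights are $\varrho^{-2k}$ with $\varrho^2=1-\eta\mu$. For
$|s+1|\ge\varrho\ge1-\delta/10$ we have $\|(s+2L)^{-1}\|\le10/(9\delta)$ and
$\|(s+L)^{-1}\|\le5/(2\delta)$. So $\|K\|\le3/\delta^2$, and
\eqref{eq_partial} gives $\|sK\|\le5/\delta$. By smoothness,
\eqref{eq_descent} becomes
\[
\Phi^{k+1}\le\varrho^2\Phi^k+\frac{\eta\zeta^2}2|\mb x^k_\perp|^2
-\frac{1-\eta\zeta}{2\eta}|\mb x_\parallel^{k+1}-\mb x_\parallel^k|^2 .
\]
Thus $\|s\mb x_\parallel\|_T\le2\eta\zeta\|\mb x_\perp\|_T+C$. The loop gain is
at most $5\eta\zeta/\delta+6\eta^2\zeta^2/\delta^2=0.56<1$, and the proof ends
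as before.
\end{proof}

We now turn to nonlinear links. The two loops operate at different points of
$g$, so the nonlinearity can restore the resonance.

\begin{theorem}\label{thm_link}
Consider \eqref{eq_dyn} on a fixed network, with $C^2$ costs, under
Assumptions~\ref{ass_cost}--\ref{ass_link}. Let
\[
\overline\alpha_g=\frac\lambda\zeta\min\big\{\underline\kappa-(1-\beta)\overline\kappa,\
\underline\kappa\sqrt{1-\beta}\big\}.
\]
If $\alpha<\overline\alpha_g$, the optimum is locally exponentially stable in
every instance. If $\alpha>\overline\alpha_g$, it is unstable in some instance.
In particular, no $\alpha>0$ works for all instances when
$\beta\le1-\underline\kappa/\overline\kappa$.
\end{theorem}
\begin{proof}
In the variables $(\mb x,\mb y)$ the vector field is $C^1$. Its linearization
at the optimum is \eqref{eq_gen} with $p_k=ag'(x_k^\star)$, $q=g'(0)$, and
quadratic costs with Hessians $\nabla^2f_i(\mb x^\star)$. We have
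$p_k-q\ge a\underline\kappa-\overline\kappa$ and
$\sqrt{p_kq}\ge\sqrt a\,\underline\kappa$. If $\alpha<\overline\alpha_g$, both
exceed $\chi$. Proposition~\ref{prop_ges} and Lyapunov's indirect method then
give local exponential stability.

If $\alpha>\overline\alpha_g$, then $\chi>\sqrt a\,\underline\kappa$ or
$\chi>a\underline\kappa-\overline\kappa$. In the first case use
$g(x)=\underline\kappa x$ and Lemma~\ref{lem_bad}(b). In the second, take
$f_i=\zeta(x-1)^2/2$ and an admissible $g$ with $g'(1)=\underline\kappa$ and
$g'(0)=\min\{\overline\kappa,a\underline\kappa\}$. Then $|p-q|<\chi$. By
Lemma~\ref{lem_bad}(a), the linearization on a long cycle has an eigenvalue in
the open right half-plane.
\end{proof}

Finally, the restriction to fixed networks cannot be replaced by any
size-independent dwell time.

\begin{theorem}\label{thm_switch}
Let $\alpha,\lambda,\tau>0$, $0\le\beta<1$ and $0<\mu<\zeta$. There exist two
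networks on a common node set satisfying Assumption~\ref{ass_net}, quadratic
costs with $\mu I\preceq\nabla^2f_i\preceq\zeta I$, and a time $t\ge\tau$ with
the following property. If the networks alternate and each is held for time
$t$, then \eqref{eq_dyn} with linear links diverges.
\end{theorem}
\begin{proof}
For $\beta=0$, take both networks to be the cycle of Lemma~\ref{lem_bad}(a).
From now on $a>1$.

\textbf{Step I (reduction to four variables):} The nodes are
$(j,k)\in\mathbb Z_N^2$. Put $\phi_1=e^{2\pi\ii j/N}$,
$\phi_2=e^{2\pi\ii k/N}$, $h_0=(\zeta+\mu)/2$ and $h_1=(\zeta-\mu)/2$. Identify
$\mathbb R^2$ with $\mathbb C$. Give node $(j,k)$ the cost with gradient
$v\mapsto h_0v+h_1\phi_1\overline{\phi_2}\,\overline v$. This real-linear map
is symmetric, with eigenvalues $\mu$ and $\zeta$. Let $C_1,C_2$ be the
Laplacians of the unit-weight directed cycles along the two axes, oriented so
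that $C_r\phi_r=(1-e^{-2\pi\ii/N})\phi_r$. Define
\[
L_\Omega=\lambda(I-J)+\frac{\Omega N}{2\pi}(C_1+aC_2),\qquad\Omega\ge0 .
\]
Each $L_\Omega$ is normal and satisfies Assumption~\ref{ass_net}. We alternate
between $L_\Omega$ and $L_0$.

The states $\mb x=x_1\phi_1+\overline{x_2\phi_2}$ and
$\mb z=z_1\phi_1+\overline{z_2\phi_2}$ form an invariant subspace on which
\eqref{eq_track} holds. On it the dynamics is
\begin{align}\label{eq_four}
\dot x_r=-a\ell_rx_r-\eta z_r,\qquad
\dot z_r=-\ell_rz_r+h_0\dot x_r+h_1\dot x_{3-r}\qquad(r=1,2),
\end{align}
where $L_\Omega\phi_r=\ell_r\phi_r$. As $N\to\infty$, we have
$\ell_1\to\lambda+\ii\Omega$ and $\ell_2\to\lambda+\ii a\Omega$. Let
$M_\Omega(t)$ be the transition matrix of \eqref{eq_four} with these limiting
values. It suffices to find $\Omega$ and $t\ge\tau$ with
$|\operatorname{tr}M_0(t)M_\Omega(t)|>4$. This inequality persists for large
finite $N$, and it forces an eigenvalue outside the unit circle.

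\textbf{Step II (amplification):} Substitute $z_2=\Omega w$ and order the
variables as $(x_1,w,x_2,z_1)$. The system matrix becomes
$\Omega B+B_0+O(1/\Omega)$, where
\[
B=\begin{pmatrix}
-\ii a&0&0&0\\
0&-\ii a&0&0\\
0&-\eta&-\ii a^2&0\\
-\ii ah_0&-\eta h_1&-\ii a^2h_1&-\ii
\end{pmatrix}.
\]
The second row of $B_0$ is $(-\ii ah_1,\,-\lambda-\eta h_0,\,-\ii a^2h_0,\,0)$.
Since $a>1$, the matrix $B$ is diagonalizable with imaginary spectrum. Let
$\mathcal P_j$ be its spectral projections, and put
$\overline B=\sum_j\mathcal P_jB_0\mathcal P_j$. The matrix
$e^{-t\Omega B}B_0e^{t\Omega B}-\overline B$ is bounded, and its integrals are
$O(1/\Omega)$. Integration by parts and Gr\"onwall's inequality then show that,
for fixed $t$, the transition matrix is $e^{t\Omega B}e^{t\overline B}+o(1)$ as
$\Omega\to\infty$.

The left eigenspace of $B$ for $-\ii a$ is spanned by the first two coordinate
rows, and it is invariant under $\overline B$. So the second row of
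$e^{t\overline B}$ has the form $(\varphi(t),\ast,0,0)$. The right eigenvector
for $-\ii a$ with $x_1=1$ and $w=0$ has $x_2=0$. Hence
$\varphi'(0)=-\ii ah_1\ne0$. Returning to $z_2=\Omega w$, we obtain
\[
\Omega^{-1}M_\Omega(t)=e^{-\ii a\Omega t}\varphi(t)\,\mb e_{z_2}\mb e_{x_1}^\top+o(1),
\]
where the $\mb e$'s are coordinate vectors.

\textbf{Step III (feedback):} Let $\psi(t)=\mb e_{x_1}^\top M_0(t)\mb e_{z_2}$.
From \eqref{eq_four}, $\psi''(0)=\eta^2h_1\ne0$. The functions $\varphi$ and
$\psi$ are analytic and not identically zero, so $\varphi(t)\psi(t)\ne0$ for
some $t\ge\tau$. For this $t$,
\[
|\operatorname{tr}M_0(t)M_\Omega(t)|=\Omega\big(|\varphi(t)\psi(t)|+o(1)\big)\to\infty .
\qedhere
\]
\end{proof}

\begin{rem}
If $\alpha<\beta\lambda/\zeta$, each of these two networks alone gives a GES
system, by Theorem~\ref{thm_main}. So stability of every frozen system, on
which the switching argument of \cite{DR} rests, does not imply convergence.
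\end{rem}

\section{Numerical Examples}\label{sec_ex}
All numbers below are evaluations of the formulas of Section~\ref{sec_main}.

\subsection{Comparison with the Earlier Range}
Table~\ref{tab_cmp} compares \eqref{eq_old} with Theorem~\ref{thm_main}. In the
setting of that theorem, \eqref{eq_old} is unsafe for
$\beta<(3-\sqrt5)/2\approx0.382$ and conservative above this value. For
$\beta\ge(\sqrt5-1)/2$, the threshold \eqref{eq_new} exceeds it by the factor
$(1-\beta)^{-3/2}$.

\begin{table}[h]
\centering
\caption{Bounds on $\alpha\zeta/\lambda$ for fixed networks and linear links}
\label{tab_cmp}
\begin{tabular}{lcccccc}
\hline\hline
$\beta$&0&0.2&0.382&0.5&0.618&0.9\\\hline
Rule \eqref{eq_old}&1&0.64&0.382&0.25&0.146&0.01\\
Exact, non-convex $f_i$&0&0.2&0.382&0.5&0.618&0.316\\
Exact, convex $f_i$&0&0.2&0.382&0.5&0.618&0.9\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Directed Cycles}
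Let $f_i=\zeta x^2/2$, and take the largest $\alpha$ allowed by \eqref{eq_old}.
For $\beta=0$, condition \eqref{eq_cycle} reads $T_n>3$, so ten nodes suffice
for divergence. For $\beta=0.2$ it reads $0.5775\,T_n^2>9.3025$, which holds
for $n\ge13$. These examples also diverge from the initialization $\mb z(0)=0$
used in \cite{DR}. Indeed, take $x_i(0)=\cos(2\pi i/n)$. Then \eqref{eq_track}
holds. Neither eigenvector associated with \eqref{eq_char} has $z=0$, so the
growing mode is excited.

\subsection{Nonlinear Links}
Let $\beta=1/2$, $\alpha=\lambda/(4\zeta)$ and $f_i=\zeta(x-1)^2/2$. With
linear links, every network satisfying Assumption~\ref{ass_net} gives a GES
system. Now take a link with slopes in $[1,2]$, $g'(0)=2$ and $g'(1)=1$. Then
$p=q=2$ and $\chi=1/2$, so \eqref{eq_cycle} reads $T_n>9$. The optimum is
unstable on the directed cycle of connectivity $\lambda$ for every $n\ge29$.

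\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
For fixed WB digraphs, linear links, and smooth local costs with a strongly
convex sum, the size-independent step-size threshold of \textbf{HBNP-GT} is
$(\lambda/\zeta)\min\{\beta,\sqrt{1-\beta}\}$. In this setting a fixed positive
momentum improves the worst-case rate by a factor of order $n$. It does not
improve the dependence on the condition number. A smooth link nonlinearity can
cancel the effect of the momentum, and switching rules out every
size-independent range.

\subsection{Future Research}
Theorem~\ref{thm_link} is local. We do not know whether nonlinear links admit a
size-independent range for global convergence when
$\beta>1-\underline\kappa/\overline\kappa$. Discontinuous links, such as
quantizers, are not covered. It also remains to determine how fast the dwell
time must grow with $n$ for the range \eqref{eq_new} to remain valid under
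switching.

\begin{thebibliography}{99}
\bibitem{QuLi} G.~Qu, N.~Li, Harnessing smoothness to accelerate distributed
optimization, IEEE Trans. Control Netw. Syst. 5 (2018) 1245--1260.
\bibitem{DIGing} A.~Nedi\'c, A.~Olshevsky, W.~Shi, Achieving geometric
convergence for distributed optimization over time-varying graphs, SIAM J.
Optim. 27 (2017) 2597--2633.
\bibitem{DR} M.~Doostmohammadian, H.~R. Rabiee, Momentum-based accelerated
algorithm for distributed optimization under sector-bound nonlinearity,
arXiv:2506.22855 (2025).
\bibitem{Log} M.~Doostmohammadian, M.~I. Qureshi, M.~H. Khalesi, H.~R. Rabiee,
U.~A. Khan, Log-scale quantization in distributed first-order methods:
gradient-based learning from distributed data, arXiv:2406.00621 (2024).
\bibitem{KLS} A.~Koloskova, T.~Lin, S.~U. Stich, An improved analysis of
gradient tracking for decentralized machine learning, NeurIPS (2021).
\bibitem{ACS} S.~A. Alghunaim, H.~Cai, A.~H. Sayed, On the spectral dependence
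of decentralized stochastic gradient tracking, arXiv:2611.07958 (2026).
\bibitem{Carnevale} G.~Carnevale, I.~Notarnicola, L.~Marconi, G.~Notarstefano,
Triggered gradient tracking for asynchronous distributed optimization,
Automatica 147 (2023) 110726.
\bibitem{GC} B.~Gharesifard, J.~Cort\'es, Distributed continuous-time convex
optimization on weight-balanced digraphs, IEEE Trans. Automat. Control 59
(2014) 781--786.
\bibitem{KCM} S.~S. Kia, J.~Cort\'es, S.~Mart\'inez, Distributed convex
optimization via continuous-time coordination algorithms with discrete-time
communication, Automatica 55 (2015) 254--264.
\bibitem{XinKhan} R.~Xin, U.~A. Khan, Distributed heavy-ball: a generalization
and acceleration of first-order methods with gradient tracking, IEEE Trans.
Automat. Control 65 (2020) 2627--2633.
\bibitem{LRP} L.~Lessard, B.~Recht, A.~Packard, Analysis and design of
optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26
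(2016) 57--95.
\bibitem{SVL} A.~Sundararajan, B.~Van~Scoy, L.~Lessard, Analysis and design of
first-order distributed optimization algorithms over time-varying graphs, IEEE
Trans. Control Netw. Syst. 7 (2020) 1597--1608.
\bibitem{Dvinskikh} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin,
V.~Matyukhin, A.~Gasnikov, Accelerated consensus and decentralized optimization
over slowly varying networks, arXiv:2609.33824 (2026).
\bibitem{vN} J.~von Neumann, Eine Spektraltheorie f\"ur allgemeine Operatoren
eines unit\"aren Raumes, Math. Nachr. 4 (1951) 258--281.
\bibitem{ZF} G.~Zames, P.~L. Falb, Stability conditions for systems with
monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
\bibitem{MR} A.~Megretski, A.~Rantzer, System analysis via integral quadratic
constraints, IEEE Trans. Automat. Control 42 (1997) 819--830.
\bibitem{OM} R.~Olfati-Saber, R.~M. Murray, Consensus problems in networks of
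agents with switching topology and time-delays, IEEE Trans. Automat. Control 49
(2004) 1520--1533.
\bibitem{Nesterov} Y.~Nesterov, Introductory Lectures on Convex Optimization,
Kluwer, 2004.
\end{thebibliography}
\end{document}
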